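# Convergence of the Altman–Fridman Iteration at Degenerate Solutions of Constrained Equations in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ map an open subset of one Hilbert space into another, and let $P$ be an exact or approximate nearest-point map onto a constraint set. McCormick proved that the projected Altman–Fridman iteration for $G(x)=0$, $P(x)=x$ converges locally if $G'$ satisfies a uniform lower bound. We remove that bound for problems whose degeneracy is described, in suitable smooth coordinates, by analytic data in finitely many variables. The unchanged iteration then converges locally in norm, at a power rate, although the solution set may be singular and of infinite dimension. For unconstrained analytic equations we determine exactly which derivatives at a solution guarantee local convergence: those that are onto, and those with closed range and finite-dimensional kernel.

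## I. Introduction

The iteration

$$x_{n+1}=P\Big(x_n-\sigma_n\frac{\|G(x_n)\|^2}{\|G'(x_n)^*G(x_n)\|^2}\,G'(x_n)^*G(x_n)\Big)\tag{1}$$

goes back, for $P=I$ and $\sigma_n=1$, to Altman [2] and Fridman [12]. Its step is also Polyak's step [23] for the functional $\|G\|$. McCormick [18, Theorem 3] proved its local linear convergence to a set $E$ of solutions under the hypothesis

$$\|G'(x)(x-u_x)\|\ge\gamma\|x-u_x\|,\qquad\gamma>0,\tag{2}$$

where $u_x$ is the point of $E$ nearest to $x$, assumed unique. Two examples show what (2) leaves out.

The first is the eigenvalue problem $T_1x=\mu T_2x$, $\|T_2x\|=1$. Here [18] has to exclude eigenvectors that begin a Jordan chain. The second is the equation

$$G(v)=v-(-\Delta)^{-1}(\mu v-v^3)=0\tag{3}$$

in $H^1_0$ of a bounded domain in $\mathbb R^3$. When $\mu$ is the first eigenvalue, $0$ is the only solution, and $G$ vanishes to third order along the eigenfunction.

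This paper proves convergence of (1) without (2), and without uniqueness of $u_x$, at the solutions of *finite type* defined in Section III (Theorem 1). The map $P$ must be an exact or approximate nearest-point map. Suppose, for instance, that the constraint set is a manifold on whose tangent space $G'$ has closed range and finite-dimensional kernel. Then the solution is of finite type if the data are analytic. It is also of finite type if the data are $C^\infty$ and $\|G\|$ is at least a power of the distance to that solution (Theorem 2). Theorem 3 shows that, for unconstrained analytic equations, our conditions on the derivative cannot be weakened. McCormick's theorem needs less smoothness and admits more maps $P$, so it is not a special case of ours. His condition on $P$ is, however, insufficient once (2) is dropped (Remark 3).

The closest earlier results are of three kinds. In Hilbert space, (1) with $P=I$ converges under the tangential cone condition (cf. [17]), which forces the solution set to be locally affine. In finite dimensions, Charisopoulos and Davis [5] treat Polyak's step under a linear error bound, and Davis, Drusvyatskiy and Jiang [8] treat fourth-order growth by interlacing it with many short steps. Finally, projections between two semialgebraic or subanalytic sets in $\mathbb R^d$ are studied in [10, 20].

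The usual Łojasiewicz argument for descent methods [1] does not apply, since (1) need not decrease the residual. We construct instead a Lyapunov function that behaves like $\frac12\|x-u\|^2\log(1/\|x-u\|)$. The construction has to respect the Hilbert metric, which need not be analytic in our coordinates. It must also be uniform in $u$, because $E$ need not be locally compact. Reduction to finitely many variables is an idea of Gromoll and Meyer [13] and Simon [24]. Lipschitz stratifications were used for subgradient methods with prescribed steps by Lai and Song [16]; see also [6].

## II. Preliminaries

All spaces are real; a complex space is regarded as a real one. The letters $C,c$ denote positive constants that may change from line to line. Put

$$\lambda(t)=\log(1/t),\qquad J(v)=\lambda(\|v\|)v,\qquad J(0)=0.$$

We often use the elementary inequality

$$\|J(v)-\lambda(t)v\|\le t-\|v\|\qquad(\|v\|\le t).\tag{4}$$

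A *modulus* is a concave, strictly increasing, unbounded function $\omega$ on $[0,\infty)$ with $\omega(0)=\omega(0+)=0$. A map $R$ has modulus $\omega$ if $\|R(\xi)-R(\xi')\|\le\omega(\|\xi-\xi'\|)$.

The following published results will be used.

i) Bounded subanalytic sets belong to a polynomially bounded o-minimal structure [9]. In particular, Łojasiewicz's inequality holds, and a definable function that tends to $0$ as $t\downarrow0$ is $O(t^\theta)$ for some $\theta>0$. Apart from a subanalytic set of dimension less than $j$, a bounded subanalytic set of dimension $j$ is a finite disjoint union of subanalytic graphs. Each is, in suitable orthogonal coordinates, the graph of a $C^1$ map with bounded derivative over an open subset of $\mathbb R^j$ [15].

ii) (Lipschitz stratification [19], [21, Proposition 1.5], [22].) A compact subanalytic set $\Gamma$ has a finite subanalytic stratification, compatible with finitely many given compact subanalytic subsets, whose closed skeleta $\Gamma^j$ have the following property. If $\Gamma^0\ne\emptyset$, $j\ge1$ and $\Gamma^{j-1}\subset B\subset\Gamma^j$, then each $L$-Lipschitz vector field on $B$ tangent to the strata extends to a $CL$-Lipschitz field on $\Gamma$ tangent to the strata.

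iii) (Uniformization [4, Theorem 0.1 and Section 4].) A compact subanalytic set is the image of a compact analytic manifold under an analytic map with the following property. In suitable coordinates near each point, every component of the map is either zero or a monomial times a nonvanishing analytic function.

iv) (Selection [11, Theorem 1.1].) Assign a nonempty compact convex subset of $\mathbb R^d$ to each point of a metric space. If every set of at most $2^d$ points admits an $L$-Lipschitz selection, then the whole space admits a $C_dL$-Lipschitz selection.

v) (Extension of jets [3].) Let $\nu$ be a vector field with modulus $\omega$ on a subset $F$ of a Hilbert space, and suppose that $|\langle\nu(\xi),\xi'-\xi\rangle|\le\|\xi'-\xi\|\,\omega(\|\xi'-\xi\|)$ on $F$. Then there is a $C^1$ function on the whole space that vanishes on $F$, has gradient $\nu$ there, and whose gradient has modulus $C\omega$. The constant $C$ is absolute.

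For the rest of this section, $K\subset\mathbb R^d$ is a closed ball about $0$ of radius at most $1/4$, and $\varphi_1,\dots,\varphi_l$ are Lipschitz subanalytic functions on a neighborhood of $K$. Let $\Omega$ be the set of interior points of $K$ where all of them are differentiable. The first two lemmas are trivial when $d=0$.

**Lemma 1.** *There are compact subanalytic sets $\emptyset=K_0\subset K_1\subset\dots\subset K_m=K$ and Lipschitz matrix fields $\Lambda_1,\dots,\Lambda_m$ on $K$ with the following properties. Each $\Sigma_i=K_i\setminus K_{i-1}$ is a $C^1$ manifold. Put $d_0=1$ and $d_i=\operatorname{dist}(\cdot,K_i)$. For $q\in\Sigma_i$, put $r(q)=d_{i-1}(q)$ and let $T_q$ be the orthogonal projection onto the tangent space of $\Sigma_i$. Then*

$$\big|\,d_i(q+h)-\|(I-T_q)h\|\,\big|\le C\|h\|^2/r(q)\qquad(q\in\Sigma_i,\ h\in\mathbb R^d),\tag{5}$$

$$\Lambda_i=0\ \text{on }K_{i-1},\qquad\Lambda_i(q)=r(q)T_q\ \text{on }\Sigma_i,\qquad\|\Lambda_i^*\nabla\varphi_k\|\le C|\varphi_k|\ \text{on }\Omega.\tag{6}$$

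*Proof.* Start with $B^d=K$, and suppose that a compact subanalytic set $B^j\subset K$ of dimension at most $j$ is given, where $j\ge1$. Let $\Gamma$ be the union of $K\times\{0\}$ and the graphs of the $\varphi_k$ over $K$. Stratify it by ii), compatibly with these sets, with $B^j\times\{0\}$ and with the origin. Decompose $B^j$ by i) into $j$-dimensional graphs and a remainder. Let $B^{j-1}$ be the union of the projection of $\Gamma^{j-1}$ to $\mathbb R^d$, the closure of the remainder, and the frontiers of those graphs. It is compact and has dimension less than $j$.

Form the $K_i$ by adjoining, one at a time, the points of $B^0$, then the graphs in $B^1$, and so on, skipping those that add nothing. When $\Sigma_i$ is a point, (5) is clear and we take $\Lambda_i=0$. Otherwise $\Sigma_i$ is an open part of a graph $\Delta\subset B^j$, and $B^{j-1}\subset K_{i-1}$. Off $B^{j-1}$, the set $\Delta\times\{0\}$ coincides locally with a stratum of the stratification chosen at stage $j$. Moreover $r(q)\le\operatorname{dist}((q,0),\Gamma^{j-1})$.

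Let $e$ be a unit tangent vector at $q\in\Sigma_i$. Extend by ii) the field that equals $(r(q)e,0)$ at $(q,0)$ and vanishes on $\Gamma^{j-1}$. Tangency of the extension gives

$$\|T_q-T_{q'}\|\le C\|q-q'\|/r(q)\qquad(q,q'\in\Sigma_i).\tag{7}$$

The frontier of $\Delta$ lies in $K_{i-1}$. Hence the base of $\Delta$ contains a ball of radius $cr(q)$ about the base point of $q$, and the piece of $\Delta$ above this ball lies in $\Sigma_i$. Integrate (7) along lifted segments. Over a base point at distance $t\le cr(q)$ from the center, this piece and its tangent plane at $q$ then differ by at most $Ct^2/r(q)$. The piece contains every point of $K_i$ within $cr(q)$ of $q$. This proves (5) for $\|h\|\le cr(q)/2$. For larger $h$ it holds because both terms on the left are at most $\|h\|$.

Now let $e$ be a coordinate vector. By (7), the field equal to $(r(q)T_qe,0)$ on $\Sigma_i\times\{0\}$ and to zero on $\Gamma^{j-1}$ is Lipschitz. Extend it by ii). Its value at $(y,0)$ has the form $(V(y),0)$. For $y\in\Omega$, its value at $(y,\varphi_k(y))$ has the form $(V',\langle V',\nabla\varphi_k(y)\rangle)$. These values differ by $O(|\varphi_k(y)|)$, so $|\langle V,\nabla\varphi_k\rangle|\le C|\varphi_k|$. Define $\Lambda_i(y)e$ as the projection of $V(y)$ onto the ball of radius $d_{i-1}(y)$ about $0$. This field is Lipschitz and satisfies (6). ∎

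**Lemma 2.** *Let $b\in K$ and $A=1+\lambda(r(b))$. There are $\Phi\in C^1(\mathbb R^d)$ and a $CA$-Lipschitz field $Y$ on $K$ such that $X=\nabla\Phi+Y$ vanishes at $b$ and*

$$|\langle X,\nabla\varphi_k\rangle-J(\varphi_k)|\le CA|\varphi_k|\quad\text{almost everywhere on }K.\tag{8}$$

*Moreover, for $y,y'\in K$ there is a symmetric operator $M$ with $0\le M\le I$, equal to $I$ when $y=b$, such that*

$$\nabla\Phi(y')-\nabla\Phi(y)=MJ(y'-y)+O(\|y'-y\|).\tag{9}$$

*The constants do not depend on $b$.*

*Proof.* For $0\le i\le m$ put $e_i=\operatorname{dist}(\cdot,K_i\cup\{b\})$, and let

$$U_\delta=\min\Big\{(m+1)\delta^2,\ \min_i\big(\tfrac12e_i^2+i\delta^2\big)\Big\}.$$

Let $\Phi_\delta$ be the convolution of $U_\delta$ with a fixed smooth probability kernel, scaled to have support of radius $\delta/4$. Then $\|\nabla\Phi_\delta\|\le C\delta$ and $\|\nabla^2\Phi_\delta\|\le C$. Set $\Phi=\int_0^1\Phi_\delta\,d\delta/\delta$.

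Take $y_0=b$ and arbitrary points $y_1,\dots,y_{2^d}\in K$. Let $\mathcal L$ consist of the nonzero numbers among the $\|y_\alpha-y_\beta\|$ and the $e_i(y_\alpha)$. Put

$$\eta=\eta(\delta)=\sum_{\ell\in\mathcal L\cup\{1\}}\min(\ell/\delta,\delta/\ell),\qquad\text{so that}\qquad\int_0^1\eta\,\frac{d\delta}{\delta}\le C.$$

Call $\delta$ *good* if $\eta<c_0$, where $c_0$ is small and depends only on $m$. For good $\delta$, each $\ell\in\mathcal L$ is at most $\eta\delta$ or at least $\delta/\eta$. The points therefore split into clusters of diameter at most $\eta\delta$, any two of which are at least $\delta/\eta$ apart.

In a given cluster let $p$ be the point of least index. Let $i$ be least with $e_i(p)<\delta$, and let $q$ be a point of $K_i\cup\{b\}$ nearest to $p$, chosen once for each pair $(p,i)$.

- If the cluster contains $b$, then $i=0$ and $q=b$. Put $T=0$ and $\Pi\equiv0$.
- Otherwise $i\ge1$, $q\in\Sigma_i$ and $r(q)\ge e_{i-1}(q)\ge\delta/(2\eta)$. Put $T=T_q$ and $\Pi=\Lambda_i/r(q)$.

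In both cases $\Pi(q)=T$, and $\Pi$ has Lipschitz constant at most $C\eta/\delta$.

On the ball of radius $\delta/2$ about $q$, the minimum defining $U_\delta$ is attained at $i$. Indeed, later terms are at least $(i+1)\delta^2$, and earlier ones exceed $(m+1)\delta^2$ when $c_0$ is small. If $i\ge1$, then $e_i=d_i$ on this ball. By (5), we have there

$$U_\delta(y)=\tfrac12\|(I-T)(y-q)\|^2+i\delta^2+O(\eta\delta^2).$$

Hence $\nabla^2\Phi_\delta=I-T+O(\eta)$ on the ball of radius $\delta/4$, which contains the cluster.

Write $h=\|y_\alpha-y_\beta\|$. For good $\delta\ge h$ the two points share a cluster, and

$$\begin{aligned}\nabla\Phi_\delta(y_\alpha)-\nabla\Phi_\delta(y_\beta)&=(I-T)(y_\alpha-y_\beta)+O(\eta h),\\ \Pi(y_\alpha)(y_\alpha-p)-\Pi(y_\beta)(y_\beta-p)&=T(y_\alpha-y_\beta)+O(\eta h).\end{aligned}\tag{10}$$

If $\delta$ is not good, (10) holds trivially with $T=0$ and $\Pi\equiv0$. For $\delta<h$, every term on the left is $O(\delta)$. Integration of the first line proves (9), with $M$ the mean of $I-T$ over $[h,1]$ for the measure $d\delta/\delta$.

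Put $c_\alpha=\int_0^1\Pi(y_\alpha)(y_\alpha-p)\,d\delta/\delta$, where $\Pi$ and $p$ belong to the cluster of $y_\alpha$. Then $c_0=0$. From (10) and (6) we obtain

$$\begin{aligned}\nabla\Phi(y_\alpha)+c_\alpha-\nabla\Phi(y_\beta)-c_\beta&=J(y_\alpha-y_\beta)+O(h),\\ |\langle c_\alpha,\nabla\varphi_k(y_\alpha)\rangle|&\le C|\varphi_k(y_\alpha)|\qquad(y_\alpha\in\Omega).\end{aligned}\tag{11}$$

We next find vectors $v_\alpha$, with $v_0=0$, such that

$$\begin{aligned}v_\alpha-v_\beta&=J(y_\alpha-y_\beta)+O(Ah),\\ \langle v_\alpha,\nabla\varphi_k(y_\alpha)\rangle&=J(\varphi_k(y_\alpha))+O(A|\varphi_k(y_\alpha)|)\qquad(y_\alpha\in\Omega).\end{aligned}\tag{12}$$

Let $b\in\Sigma_j$. Apply iii) to the set of all lists $\big((y_\alpha),(y_\alpha-y_\beta),(\varphi_k(y_\alpha))\big)$ in which $y_0$ ranges over $K_j$ and the other points over $K$. Only $m$ such sets occur as $b$ varies. Cover the resulting manifold by the interiors of finitely many closed coordinate cubes $|t_s|\le1$ on which the monomial form holds.

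At a preimage $t$ of our list, move with velocity

$$\dot t_s=t_s\max\{0,\log(r(b)/|t_s|)\},$$

taken as $0$ when $t_s=0$. This velocity is $O(r(b))$, and $\dot t_s=J(t_s)+O(A|t_s|)$. A monomial times a nonvanishing function, say $F$, therefore has derivative $J(F)+O(A|F|)$ in this direction. By (4), the resulting velocities $\tilde v_\alpha$ of the points $y_\alpha$ satisfy (12).

The point $y_0$ moves in $\Sigma_j$, which is open in $K_j$. So $\tilde v_0$ is tangent to $\Sigma_j$, and $\|\tilde v_0\|\le Cr(b)$. By (6), the vectors $v_\alpha=\tilde v_\alpha-\Lambda_j(y_\alpha)\tilde v_0/r(b)$ are as required.

Finally, assign to $b$ the set $\{-\nabla\Phi(b)\}$, and to each other $y\in\Omega$ the set

$$\big\{v-\nabla\Phi(y):\ \|v\|\le C_1A,\ \ |\langle v,\nabla\varphi_k(y)\rangle-J(\varphi_k(y))|\le C_1A|\varphi_k(y)|\ \text{for all }k\big\}.$$

If $C_1$ is large, (11) and (12) show that $y_\alpha\mapsto v_\alpha-c_\alpha-\nabla\Phi(y_\alpha)$ is a $CA$-Lipschitz selection on any $2^d$ of these points. In particular the sets are nonempty. By iv) there is a $CA$-Lipschitz selection $Y$ on $\Omega\cup\{b\}$, and it extends to $K$ by continuity. ∎

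The next lemma turns such fields into gradients for a variable metric on a Hilbert space. Let $W,Z$ be Hilbert spaces, and write $\xi=(y,w,z)$ for the points of $\mathcal H=\mathbb R^d\oplus W\oplus Z$. Put

$$\mathcal D=\{\xi:\ y\in K,\ \|w\|\le1/4,\ \|z\|\le1/4\}.$$

**Lemma 3.** *Let $g$ be a Lipschitz field of operators on $\mathcal D$ with $\|g-I\|\le c_1$, where $c_1>0$ depends only on the data of Lemma 1. Let $\xi_0\in\mathcal D$ have $w=0$, and let $R:\mathcal D\to\mathcal H$ have modulus $\omega$. Then*

$$R=\nabla\Theta+gV\quad\text{on }\mathcal D,$$

*where $\nabla\Theta$ and $V=(V_y,V_w,V_z)$ have modulus $C\omega$, $V(\xi_0)=0$, and*

$$|\langle V_y,\nabla\varphi_k(y)\rangle|\le C\omega(|\varphi_k(y)|)\quad(y\in\Omega),\qquad\|V_w\|\le C\omega(\|w\|).\tag{13}$$

*The constant $C$ depends only on the data of Lemma 1 and the Lipschitz constant of $g$.*

*Proof.* After subtracting the gradient of a linear function we may assume $R(\xi_0)=0$. For $0\le i\le m$ define subsets of $\mathcal D$ by

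$$F_i=\{\xi_0\}\cup\{y\in K_i,\ w=0\},\qquad F_{m+i}=\{w=0\}\cup\{y\in K_i\}.$$

They increase from $\{\xi_0\}$ to $\mathcal D$. Suppose that $R$ has modulus $C\omega$ and vanishes on $F_{j-1}$. We subtract terms of the stated kind so that the remainder vanishes on $F_j$. After $2m$ such steps the lemma follows.

If $j=i\le m$, put

$$\hat R(y,w,z)=R(y,0,z),\qquad\Pi=(\Lambda_i/d_{i-1})\oplus0\oplus I.$$

If $j=m+i$, put $\hat R=R$ and $\Pi=(\Lambda_i/d_{i-1})\oplus I\oplus I$. In either case $\Pi$ is bounded, and $\|\hat R(\xi)\|\le C\omega(t)$, where $t=d_{i-1}(y)$. For small $c_1$ we can define

$$V=\Pi\big(I+\Pi(g-I)\Pi\big)^{-1}\hat R\quad(y\notin K_{i-1}),\qquad V=0\quad(y\in K_{i-1}).$$

Between $\xi$ and a point at distance $h$, the operator in front of $\hat R$ changes by at most $C\min(1,h/t)$. Concavity gives

$$\min(1,h/t)\,\omega(t)\le\omega(h).\tag{14}$$

Thus $V$ has modulus $C\omega$, and it vanishes on $F_{j-1}$. By (6),

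$$|\langle V_y,\nabla\varphi_k\rangle|\le C\min(1,|\varphi_k|/t)\,\omega(t),$$

so (14) gives the first part of (13). The second part holds because $V_w=0$ wherever $w=0$.

The field $\nu=R-gV$ has modulus $C\omega$ and vanishes on $F_{j-1}$. Let $\xi\in F_j\setminus F_{j-1}$. There $\hat R=R$, and $\Pi$ is an orthogonal projection. Hence $\Pi gV=\Pi R$, which means that $\Pi\nu(\xi)=0$.

Let $\xi'\in F_j$ and $h=\|\xi'-\xi\|$. If $\xi'\in F_{j-1}$, then $\|\nu(\xi)\|\le C\omega(h)$. Otherwise (5) gives $\|(I-\Pi(\xi))(\xi'-\xi)\|\le Ch\min(1,h/t)$, while $\|\nu(\xi)\|\le C\omega(t)$. In both cases

$$|\langle\nu(\xi),\xi'-\xi\rangle|\le Ch\,\omega(h).$$

By v), $\nu$ agrees on $F_j$ with a gradient of modulus $C\omega$. Subtracting this gradient completes the step. ∎

## III. The Problem and the Convergence Theorem

Let $D$ be open in the Hilbert space $H_1$, let $G:D\to H_2$ be of class $C^1$, and let $Q\subset H_1$ be closed. A system $G_1,\dots,G_m$ as in [18] is included by taking $H_2$ to be a direct sum. We assume that $P:D\to Q$ satisfies, for some $c_P>0$,

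$$\|x-P(x)\|\le\operatorname{dist}(x,Q)+c_P\operatorname{dist}(x,Q)^3.\tag{15}$$

Every nearest-point map qualifies, and maps satisfying (15) exist even when nearest points do not. The solution set of $G(x)=0$, $P(x)=x$ is

$$E=\{x\in Q\cap D:\ G(x)=0\}.$$

Iteration (1) is understood to remain at $x_n$ if $x_n\in E$.

**Definition.** A solution $u_*\in E$ is *of finite type* if there are

- a $C^3$ submanifold $N$ of $H_1$ through $u_*$,
- a $C^2$ chart $\kappa=(y,w,z)$ of $N$, centered at $u_*$, with values in a Hilbert space $\mathbb R^d\oplus W\oplus Z$,
- a closed subanalytic set $S\subset\mathbb R^d$, a real analytic function $\varphi\ge0$ near $0\in\mathbb R^d$, and a $C^1$ function $a>0$ on $N$,

such that, near $u_*$,

$$Q=\{x\in N:\ y\in S\},\qquad\|G(x)\|^2=a(x)\big(\varphi(y)+\|w\|^2\big)\quad(x\in N).\tag{16}$$

The codimension of $N$ and the dimensions of $W$ and $Z$ may all be infinite. The case $d=0$ is the nondegenerate one. Theorem 2 gives conditions that can be checked directly.

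Łojasiewicz's inequality for $\varphi$ on $S$ shows that, at a solution of finite type, there is some $p\ge1$ with

$$\|G(x)\|\ge c\operatorname{dist}(x,E)^p\qquad(x\in Q\text{ near }u_*).\tag{17}$$

**Theorem 1.** *Let $u_*$ be of finite type, let $P$ satisfy (15), let $p\ge1$ satisfy (17), and let $0<\sigma\le1$. There are a neighborhood $U$ of $u_*$ and constants $C$ and $\theta\in(0,1]$ such that the following hold for all $x_0\in Q\cap U$ and all $\sigma_n\in[\sigma,2-\sigma]$.*

*a) Iteration (1) is well defined, and $\|x_n-u_*\|\le2\|x_0-u_*\|$.*

*b) The iterates converge in norm to some $x_\infty\in E$, and*

$$\|x_n-x_\infty\|^2+\sum_{j\ge n}\|G(x_j)\|^2\le C\operatorname{dist}(x_n,E)^{2\theta}.$$

*c) If $p>\theta$, then $\|x_n-x_\infty\|=O(n^{-\theta/(2p-2\theta)})$. If $p=\theta=1$, the convergence is R-linear.*

*One may take $\theta=1$ if $y$ vanishes on $E$ near $u_*$, and in particular if $u_*$ is isolated in $E$.*

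*Proof.* Write $f=\|G\|$. Multiplication of $G$ by a constant does not affect (1), so we assume $\|G'\|\le1$ near $u_*$.

*Step 1: normalization of the chart.* Let $\mathcal H$ be the tangent space of $N$ at $u_*$. Let $U_1,U_2\subset\mathcal H$ be the orthogonal complements of the kernels of $y'(u_*)$ and $w'(u_*)$. Put

$$\tilde W=U_2\cap U_1^\perp,\qquad\tilde Z=(U_1+U_2)^\perp,\qquad\tilde Y=(\tilde W\oplus\tilde Z)^\perp.$$

Then $\tilde Y$ has finite dimension and contains $U_1$. Replace $\kappa$ by $\kappa'(u_*)^{-1}\kappa$. From now on let $y,w,z$ denote its components in $\tilde Y,\tilde W,\tilde Z$, which we rename $\mathbb R^d,W,Z$.

Now $\kappa'(u_*)=I$, and the old $y$ is a linear function of the new one. After redefining $S$ and $\varphi$, the description of $Q$ is unchanged and

$$f^2=a\big(\varphi(y)+\|Lv\|^2\big),\qquad v=\bar y+w.\tag{18}$$

Here $\bar y$ is the projection of $y$ onto $U_2\cap\tilde Y$, and $L$ is the old $w'(u_*)$, which is bounded below on $U_2$.

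Apply Section II to $\varphi$, $\operatorname{dist}(\cdot,S)$ and the coordinates of $\bar y$, on a ball $K$ near which $\varphi$ is analytic and nonnegative. In the chart, $E$ is given by $y\in E_0$ and $w=0$, where

$$E_0=\{y\in K\cap S:\ \varphi(y)=0,\ \bar y=0\}.$$

*Step 2: the Lyapunov function.* Let $g$ be the metric tensor of $N$ in the chart. It is Lipschitz near $0$, and $g(0)=I$. Extend $\kappa$ to a neighborhood of $u_*$ in $H_1$ by composing it with the $C^2$ normal projection onto $N$.

Let $\varepsilon>0$ be small. The constants $C$ in Steps 2 and 3 do not depend on $\varepsilon$ or on the solution $u$ chosen below. We work in a neighborhood of $u_*$ on which $\|g-I\|\le\varepsilon$ and $\|\kappa'\|\le1+\varepsilon$, and on which $\kappa$ changes distances between points of $N$ by factors in $[1-\varepsilon,1+\varepsilon]$. Extend $g$ to $\mathcal D$ by composing it with the radial retraction onto a small ball. This preserves its Lipschitz constant and the bound $\|g-I\|\le\varepsilon$.

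Let $u\in E$ be near $u_*$, with $\kappa(u)=\xi_0=(b,0,z_0)$. Take $A,\Phi,Y,X$ from Lemma 2. The function $\chi(w)=\frac12\|w\|^2\lambda(\|w\|)+\frac14\|w\|^2$ has gradient $J(w)$. Put

$$\Phi_0=\Phi(y)+\chi(w)+\chi(z-z_0),\qquad X_0=\big(X(y),J(w),J(z-z_0)\big).$$

If $\|w\|\le\|w'\|\le1$, then (4) gives

$$J(w')-J(w)=\lambda(\|w'\|)(w'-w)+O(\|w'-w\|),$$

and $0\le\lambda(\|w'\|)\le\lambda(\|w'-w\|)+\log2$. Thus $\chi$ has property (9), with center $0$. By (4) again, $\Phi_0$ has property (9) on $\mathcal D$, with center $\xi_0$.

Let $\omega(t)=t(\varepsilon\lambda(t)+A)$ for $t\le1$, continued along its tangent for $t>1$. The field

$$R=gX_0-\nabla\Phi_0=(g-I)X_0+(Y,0,0)$$

has modulus $C\omega$. Decompose it by Lemma 3, and put $\Psi_0=\Phi_0+\Theta$, adjusting the constant so that $\Psi_0(\xi_0)=0$. Then

$$\nabla\Psi_0=g(X_0-V),\qquad\nabla\Psi_0(\xi_0)=0,$$

$$\nabla\Psi_0(\xi')-\nabla\Psi_0(\xi)=MJ(\xi'-\xi)+O\big(\omega(\|\xi'-\xi\|)\big),\tag{19}$$

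with $M$ as in (9). Define $\Psi=\Psi_0\circ\kappa$. At points of $N$ its gradient is tangent to $N$, and is represented in the chart by $\zeta=X_0-V$.

Fix an integer $k\ge1/\varepsilon$ and a small $c_*\le1/100$, both independent of $u$, and put

$$\rho=\rho(b)=c_*e^{-kA}=c_*e^{-k}r(b)^k.$$

For $t\le100\rho$ we have $1\le A\le\varepsilon\lambda(t)$, and hence $\omega(t)\le2\varepsilon t\lambda(t)$. Let $x,x'$ lie within $26\rho$ of $u$, and put $t=\|x-u\|$ and $h=\|x'-x\|$. We claim that

$$\|\nabla\Psi(x)\|\le(1+C\varepsilon)t\lambda(t)\le1,\qquad\Psi(x)=\big(\tfrac12+O(\varepsilon)\big)t^2\lambda(t)\ \text{ if }x\in N,\tag{20}$$

$$-C\varepsilon h^2\lambda(h)\le\Psi(x')-\Psi(x)-\langle\nabla\Psi(x),x'-x\rangle\le\big(\tfrac12+C\varepsilon\big)h^2\lambda(h),\tag{21}$$

$$\langle\nabla\Psi(x),\nabla f(x)\rangle\ge(1-C\varepsilon)f(x)\lambda(f(x))\qquad(x\in N,\ f(x)>0),\tag{22}$$

$$\operatorname{dist}(x+\tau\nabla\Psi(x),Q)=o(|\tau|)\qquad(x\in Q,\ \tau\to0).\tag{23}$$

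Estimates (20) and (21) follow by integrating (19) along segments and using $\kappa(x')-\kappa(x)=\kappa'(x)(x'-x)+O(h^2)$.

For (22), combine (8), (13) and (4). By continuity, at every point the derivative of $\varphi$ along $\zeta$ is $\varphi\lambda(\varphi)+O(\omega(\varphi))$, and that of $v$ is $J(v)+O(\omega(\|v\|))$. Also $\varphi\le Cf^2$, $\|v\|\le Cf$ and $f\le t$. The derivative of $\varphi+\|Lv\|^2$ is therefore at least

$$2\big(\varphi+\|Lv\|^2\big)\lambda(f)-C\varepsilon f^2\lambda(f).$$

The derivative of $a$ is bounded, by (20). Now (18) gives (22).

For (23), let $\kappa(x)=(y,w,z)$ with $y\in S$. By (8) and (13),

$$\langle\zeta_y(y',w,z),\nabla\operatorname{dist}(y',S)\rangle\to0$$

as $y'\to y$ outside a null set. Clarke's generalized gradient is the convex hull of limits of gradients taken outside any given null set [7, Theorem 2.5.1]. So the generalized gradient of $\operatorname{dist}(\cdot,S)$ at $y$ is orthogonal to $\zeta_y$. It follows that $\operatorname{dist}(y+\tau\zeta_y,S)=o(|\tau|)$. Applying the inverse chart gives (23).

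*Step 3: one iteration.* Let $x=x_n\in Q$, with $t=\|x-u\|\le2\rho$ and $f=f(x)>0$. By (22), $\nabla f(x)\ne0$. Put $s=s_n=f/\|\nabla f(x)\|$. Since $f\le t$, (20) and (22) give $f\le s\le2t$.

The argument of $P$ in (1) is

$$x'=x-\sigma_nf\,\nabla f/\|\nabla f\|^2,$$

and $h=\|x'-x\|=\sigma_ns\le4t$. Because $s\ge f$ and $\sigma_n^2\lambda(\sigma_n)\le1$,

$$h^2\lambda(h)\le(\sigma_n^2+\varepsilon)s^2\lambda(f).\tag{24}$$

Since $\sigma_n-\sigma_n^2/2\ge\sigma/2$, (21) and (22) yield

$$\Psi(x')\le\Psi(x)-(\sigma/2-C\varepsilon)s^2\lambda(f).\tag{25}$$

Next let $\delta=\operatorname{dist}(x',Q)\le h$, and suppose $\delta>0$. By (15) and Ekeland's variational principle [7, Section 7.5], there is a $q\in Q$ that minimizes $\|\cdot-x'\|+\delta\|\cdot-q\|$ over $Q$ and satisfies

$$\|q-P(x')\|\le c_P\delta^2,\qquad\|q-x'\|\le\|P(x')-x'\|\le2\delta.$$

All these points lie within $13t\le26\rho$ of $u$. Minimality and (23) give $|\langle\nabla\Psi(q),x'-q\rangle|\le2\delta^2$. The lower bound in (21), applied at $q$, and the gradient bound in (20) now give

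$$\Psi(P(x'))\le\Psi(q)+c_P\delta^2\le\Psi(x')+C\varepsilon h^2\lambda(h).$$

The resulting bound on $\Psi(P(x'))$ is trivial if $\delta=0$. We now fix $\varepsilon$ so small that, by (24) and (25),

$$\Psi(x_{n+1})\le\Psi(x_n)-\tfrac{\sigma}{4}s_n^2\lambda(f(x_n)).\tag{26}$$

Put $s_n=0$ when $x_n\in E$. Suppose that $t_0=\|x_0-u\|\le\rho$. A first iterate at distance more than $2t_0$ from $u$ would still lie within $26\rho$ of $u$. By (20), its value of $\Psi$ would exceed $\Psi(x_0)$, contrary to (26). Summing (26), we conclude that

$$\|x_0-u\|\le\rho(b)\quad\Longrightarrow\quad\|x_n-u\|\le2\|x_0-u\|,\qquad\sum_ns_n^2\le\frac C\sigma\|x_0-u\|^2.\tag{27}$$

The choice $u=u_*$ proves a).

*Step 4: convergence.* For $t>0$ put

$$\gamma(t)=\sup_{b_0\in E_0}\ \inf\big\{t+2\|b-b_0\|:\ b\in E_0,\ t+2\|b-b_0\|\le\rho(b)\big\}.$$

Given $\eta>0$, finitely many open balls with centers $b\in E_0$ and radii $\min(\eta,\rho(b))/4$ cover $E_0$. Hence $\gamma(t)\le\eta$ for small $t$. The function $\gamma$ is definable, so i) gives $\gamma(t)<t^\theta$ for some $\theta\in(0,1)$ and all small $t$.

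Suppose $x_n\notin E$, and put $t=2\operatorname{dist}(x_n,E)$. This number is small when $U$ is small. Choose a solution within $t$ of $x_n$, with coordinates $(b_0,0,z_0)$. Replacing $b_0$ by a suitable $b$ gives a solution $u$ with

$$\|x_n-u\|\le\min(t^\theta,\rho(b)).$$

If the original $y$ vanishes on $E$ near $u_*$, so does the new one. In that case we take $b=b_0=0$ and $\theta=1$.

Apply (27) from $x_n$ onward, and put $\tau_n=\sum_{j\ge n}s_j^2$. We get

$$\sup_{j\ge n}\|x_j-x_n\|^2+\tau_n\le C\operatorname{dist}(x_n,E)^{2\theta}.\tag{28}$$

On the other hand, $s_n\ge f(x_n)\ge c\operatorname{dist}(x_n,E)^p$ and $s_n\to0$. So $(x_n)$ is a Cauchy sequence, its limit lies in $E$, and b) follows.

With $\beta=p/\theta$, the same inequalities give $\tau_{n+1}\le\tau_n-c\tau_n^\beta$. If $\beta=1$, then $\tau_n$ decays geometrically, and so does $\|x_n-x_\infty\|\le Cs_n$. If $\beta>1$, then $\tau_n=O(n^{-1/(\beta-1)})$. Some $j\in[n/2,n]$ therefore has $s_j^2=O(n^{-\beta/(\beta-1)})$. Applying (28) at $j$ gives

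$$\|x_n-x_\infty\|\le Cs_j^{1/\beta}=O\big(n^{-1/(2\beta-2)}\big).$$

This proves c). ∎

The next theorem shows that, for analytic data, a lower bound on $G'$ may fail in finitely many directions.

**Theorem 2.** *Suppose that $Q=\{x\in N:\psi(x)\in S_0\}$ near a solution $u_*$. Here $N$ is a submanifold, $\psi:N\to\mathbb R^q$ is a submersion ($q=0$ is allowed), and $S_0$ is closed and subanalytic. Suppose that the restriction $T$ of $G'(u_*)$ to the tangent space of $N$ has closed range and finite-dimensional kernel. Then $u_*$ is of finite type in each of the following cases:*

*a) $G$, $N$ and $\psi$ are real analytic;*

*b) they are $C^\infty$, and $\|G(x)\|\ge c\|x-u_*\|^p$ on $N$ near $u_*$ for some integer $p\ge1$.*

*Moreover, finite type is preserved when any pair $(G,Q)$ is pulled back by a $C^\infty$ submersion between Hilbert spaces.*

*Proof.* We follow the splitting argument of [13]. Choose a chart $(y,v)$ of $N$, centered at $u_*$, in which $y\in\mathbb R^d$ includes the components of $\psi-\psi(u_*)$ and $y'(u_*)$ is injective on $\ker T$. Then $T$ is bounded below on $\ker y'(u_*)$. The function $F=\|G\|^2$ thus has a positive definite second derivative $F_{vv}$ at $u_*$.

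Solve $F_v=0$ for $v=h(y)$, and put $\varphi(y)=F(y,h(y))$. By Taylor's formula,

$$F=\varphi(y)+\langle B(y,v)(v-h(y)),v-h(y)\rangle,$$

with $B$ positive definite. The coordinates $y$ and $w=B^{1/2}(v-h(y))$ give $F=\varphi(y)+\|w\|^2$. They are as regular as the data, and they leave the description of $Q$ intact. This proves a).

In case b), $\varphi(y)\ge c\|y\|^{2p}$. The Taylor polynomial $\hat\varphi$ of degree $4p$ satisfies a bound of the same form. The function

$$a=1+\frac{\varphi-\hat\varphi}{\hat\varphi+\|w\|^2},\qquad a(0)=1,$$

has derivative $O(\|y\|)$ and is therefore $C^1$. So (16) holds with $\hat\varphi$ in place of $\varphi$.

Finally, a submersion is locally the projection of a product, and its fiber coordinate may be adjoined to $z$. ∎

**Remark 1.** The following problems, with $P=I$, indicate the range of these results.

a) *Compact perturbations of the identity.* If $G$ is analytic and $G'(u_*)-I$ is compact, Theorem 1 applies. This covers every solution of (3), for every $\mu$.

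b) *Linear equations.* A consistent equation $Tx=f$, where $T$ has closed range, is of finite type with $d=0$ and $Z=\ker T$. Here $p=\theta=1$, and linear convergence is recovered.

c) *Singular solution sets of infinite dimension.* Let $G=\tilde G\circ\pi$, where $\pi$ is a $C^\infty$ submersion and $\tilde G$ is as in Theorem 2. For example, $\tilde G$ may be any analytic map on $\mathbb R^d$, and $\pi$ may consist of $d$ smooth functionals with independent gradients. Then $G$ need not be analytic, and $\ker G'(u_*)$ need not have finite dimension.

## IV. Eigenvalue Problems and Constrained Minimization

Let $g_1,g_2:D\to H_2$ and $\psi:D\to\mathbb R$ be given. As in [18, Section IV], put

$$G(x)=\langle g_2(x),g_2(x)\rangle g_1(x)-\langle g_2(x),g_1(x)\rangle g_2(x),\tag{29}$$

and consider the equations $G(x)=0$, $\psi(x)=0$. For $g_1=\nabla F$ and $g_2=\nabla\psi$ they are the Lagrange conditions for minimizing $F$ subject to $\psi=0$. For $g_i(x)=T_ix$ and $\psi(x)=\|T_2x\|^2-1$ they are the generalized eigenvalue problem.

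**Corollary 1.** *Let $g_1,g_2,\psi$ be real analytic. Suppose that $\psi(u_*)=0$, $g_2(u_*)\ne0$ and $g_1(u_*)=\mu g_2(u_*)$. Suppose also that*

$$L=g_1'(u_*)-\mu g_2'(u_*)$$

*has closed range and finite-dimensional kernel. Then Theorem 1 applies to the map $(G,\psi)$ with $P=I$. If $\psi'(u_*)\ne0$, it also applies to $G$ with $Q=\{\psi=0\}$ near $u_*$ and any $P$ satisfying (15).*

*Proof.* Differentiation of (29) shows that $G'(u_*)-\|g_2(u_*)\|^2L$ has finite rank. Closed range and finite-dimensional kernel are preserved by finite-rank perturbation, by adjoining a functional, and by restriction to a closed subspace. Theorem 2 a) therefore applies in both cases. ∎

For analytic data, this replaces the nondegeneracy conditions (36) and (46) of [18] in the iterations (33) and (45) of that paper. In particular, it covers every isolated eigenvalue of finite algebraic multiplicity of a bounded operator, whatever its Jordan structure. It also covers degenerate stationary points of $F$ on a regular constraint surface, provided the Hessian of the Lagrangian is Fredholm. We make no claim about the simplified iterations (41) and (48) of [18], or about the restoration step (43).

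## V. Sharpness of the Results

Łojasiewicz's gradient inequality is known to fail for some analytic functionals on Hilbert space [14]. For iteration (1), the derivatives that rule out failure can be identified exactly.

**Theorem 3.** *Let $T:H_1\to H_2$ be bounded and linear, and take $P=I$ and $\sigma_n=1$. The following are equivalent.*

*a) For every real analytic $G$ with $G(0)=0$ and $G'(0)=T$, iteration (1) is well defined and converges from all starting points near $0$.*

*b) Either $T$ is onto, or $T$ has closed range and finite-dimensional kernel.*

*If b) fails, there is a continuous polynomial map $G$ of degree at most four, with $G(0)=0$ and $G'(0)=T$, for which (1) has cycles of period two arbitrarily close to $0$.*

*Proof.* If $T$ is onto, $G$ is the pullback of the identity map by a submersion. So b) implies a), by Theorems 1 and 2. If b) fails, there are two cases.

Suppose first that the range of $T$ is closed. Then there are a unit vector $v$ orthogonal to the range and an infinite orthonormal sequence $(e_k)$ in $\ker T$. Put

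$$G(x)=Tx+\sum_k\big(3\langle x,e_k\rangle^4-7k^{-2}\langle x,e_k\rangle^2\big)v.$$

At $x=\pm e_k/k$ we have $G(x)=-4k^{-4}v$ and $G'(x)^*G(x)=8k^{-6}x$. Thus (1) sends $x$ to $-x$.

Suppose next that the range is not closed, and let $T=U|T|$ be the polar decomposition. Zero is then an accumulation point of the spectrum of $|T|$. Choose nonzero spectral projections $\Pi_k$ belonging to disjoint intervals, the $k$th contained in $(0,a_k]$, where $a_k\to0$. Choose unit vectors $e_k$ in their ranges, and put $\mu_k=\langle|T|e_k,e_k\rangle\in(0,a_k]$. Define

$$G(x)=Tx+\sum_ka_k^{-1}\langle x,e_k\rangle^2\big(\tfrac45\mu_kU-T\big)\Pi_kx.$$

The sum is a cubic map of norm at most $2\|x\|^3$. At $x=\pm\sqrt{a_k}\,e_k$ we find $G(x)=\frac45\mu_kUx$ and

$$G'(x)h=T(I-\Pi_k)h+\tfrac45\mu_kU\Pi_kh+2\langle h,e_k\rangle\big(\tfrac45\mu_kU-T\big)e_k.$$

Hence $G'(x)^*Ue_k=\frac25\mu_ke_k$. It follows that $\|G(x)\|^2=\frac{16}{25}\mu_k^2\|x\|^2$ and $G'(x)^*G(x)=\frac8{25}\mu_k^2x$. Again (1) sends $x$ to $-x$. ∎

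**Remark 2.** The exponent $1/(2p-2)$ that Theorem 1 gives at isolated solutions cannot be improved. Let $p\ge2$ be an integer, let $G(\xi,\eta)=\eta-\xi^p$ on $\mathbb R^2$, and let $P$ be the orthogonal projection onto the first axis. Then (17) holds with this $p$. For $\sigma_n=1$ the iterates $(t_n,0)$ satisfy

$$t_{n+1}=t_n-\frac{p\,t_n^{2p-1}}{1+p^2t_n^{2p-2}}.$$

For small $t_0>0$ this gives $t_n\sim\big(p(2p-2)n\big)^{-1/(2p-2)}$.

**Remark 3.** In [18] the map $P$ is required only to satisfy $\|P(x)-u\|\le(1+o(1))\|x-u\|$ for $u\in E$. Without (2), this is not enough. In the preceding example take $p=3$ and $P(\xi,\eta)=(\xi+\xi\eta,0)$. The constraint set is unchanged, $E=\{0\}$, and $\|P(x)\|\le(1+\|x\|)\|x\|$. Yet

$$t_{n+1}=t_n+t_n^4+O(t_n^5),$$

so small positive iterates move away from the solution. Some restriction such as (15) is therefore needed.

## References

1. Absil, P.-A., Mahony, R., Andrews, B.: Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim. **16**, 531–547 (2005)
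2. Altman, M.: Connection between gradient methods and Newton's method for functionals. Bull. Acad. Polon. Sci. **9**, 877–880 (1961)
3. Azagra, D., Mudarra, C.: $C^{1,\omega}$ extension formulas for 1-jets on Hilbert spaces. Adv. Math. **389**, 107928 (2021)
4. Bierstone, E., Milman, P. D.: Semianalytic and subanalytic sets. Publ. Math. IHÉS **67**, 5–42 (1988)
5. Charisopoulos, V., Davis, D.: A superlinearly convergent subgradient method for sharp semismooth problems. arXiv:2201.04611 (2022)
6. Chzhen, E., Schechtman, S.: On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060 (2026)
7. Clarke, F. H.: Optimization and nonsmooth analysis. New York: Wiley 1983
8. Davis, D., Drusvyatskiy, D., Jiang, L.: Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791 (2024)
9. van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. **84**, 497–540 (1996)
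10. Drusvyatskiy, D., Ioffe, A. D., Lewis, A. S.: Transversality and alternating projections for nonconvex sets. Found. Comput. Math. **15**, 1637–1651 (2015)
11. Fefferman, C., Shvartsman, P.: Sharp finiteness principles for Lipschitz selections. Geom. Funct. Anal. **28**, 1641–1705 (2018)
12. Fridman, V. M.: An iteration process with minimum errors for a nonlinear operator equation. Dokl. Akad. Nauk SSSR **139**, 1063–1066 (1961)
13. Gromoll, D., Meyer, W.: On differentiable functions with isolated critical points. Topology **8**, 361–369 (1969)
14. Haraux, A., Jendoubi, M. A.: The Łojasiewicz gradient inequality in the infinite-dimensional Hilbert space framework. J. Funct. Anal. **260**, 2826–2842 (2011)
15. Kurdyka, K.: On a subanalytic stratification satisfying a Whitney property with exponent 1. In: Real algebraic geometry, Lecture Notes in Math. **1524**, 316–322. Berlin: Springer 1992
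16. Lai, L., Song, M.: On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868 (2025)
17. Leitão, A., Svaiter, B. F.: On a family of gradient type projection methods for nonlinear ill-posed problems. arXiv:2011.06302
18. McCormick, S. F.: An iterative procedure for the solution of constrained nonlinear equations with application to optimization problems. Numer. Math. **23**, 371–385 (1975)
19. Mostowski, T.: Lipschitz equisingularity. Dissertationes Math. **243** (1985)
20. Noll, D., Rondepierre, A.: On local convergence of the method of alternating projections. Found. Comput. Math. **16**, 425–455 (2016)
21. Parusiński, A.: Lipschitz properties of semi-analytic sets. Ann. Inst. Fourier **38**(4), 189–213 (1988)
22. Parusiński, A.: Lipschitz stratification of subanalytic sets. Ann. Sci. École Norm. Sup. **27**, 661–696 (1994)
23. Polyak, B. T.: Minimization of unsmooth functionals. USSR Comput. Math. Math. Phys. **9**(3), 14–29 (1969)
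24. Simon, L.: Asymptotics for a class of non-linear evolution equations, with applications to geometric problems. Ann. of Math. **118**, 525–571 (1983)
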